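# One Round per Worker: The Minimax Round Complexity of Distributed Nonconvex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Local updates, adaptive stepsizes and lazy uploads all aim to obtain the accuracy of $M$ workers' data from few rounds of communication. This paper determines, up to polylogarithmic factors, how far that aim can be met for smooth nonconvex objectives with bounded stochastic gradients. Each worker stores $n$ i.i.d. samples, sees their loss functions in full, computes without limit, and uploads arbitrary messages of length polynomial in the dimension. After $R$ rounds, the best dimension-free guarantee on the gradient norm is $(Mn)^{-1/4}+\min\{(nR)^{-1/4},R^{-1/2}\}$. If every loss is smooth, it is $(Mn)^{-1/3}+\min\{(nR)^{-1/3},(nR^2)^{-1/4}\}$. With large local datasets, matching the centralized accuracy therefore takes about $M$ rounds, and a relay with one upload per round is optimal.

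## 1 Introduction

Distributed learning promises a *linear speedup*: $M$ workers should learn as well as one machine holding all of their data. Since communication is slow, one would like to obtain this speedup in few rounds.

We consider a server and $M$ workers, each storing $n$ independent samples from an unknown distribution $\Xi$. They seek an $\epsilon$-stationary point of

$$\min_{\theta\in\mathbb R^p}\ \mathcal L(\theta):=\mathbb E_{\xi\sim\Xi}[\ell(\theta;\xi)].\tag{1}$$

A worker knows the entire function $\ell(\cdot;\xi)$ for each of its samples. In a *round*, all workers simultaneously upload strings of at most $b$ bits, possibly empty. Each string is an arbitrary function of the worker's samples, random coins, and all earlier uploads. Thus computation, downloads and silence are free. After $R$ rounds the server outputs $\hat\theta$. We call any such scheme a *protocol*.

The CADA method of Chen, Guo, Sun and Yin [1] is one example. It skips uploads that it judges uninformative, and is analyzed for a smooth objective with bounded stochastic gradients. Its savings are shown empirically, and its authors note that their bound has no linear speedup. *Our goal* is to find the best trade-off between accuracy and rounds that any rule can achieve under these assumptions.

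### 1.1 Related work

#### 1.1.1 Communication-efficient methods

**Skipping rounds.** Uploads can be triggered adaptively [1, 2] or scheduled periodically [3, 4]. Passing the iterate from worker to worker is used in [5].

**Variance reduction.** Recursive gradient estimators [6, 7] need $O(\epsilon^{-3})$ samples when the losses are smooth, and have local-update versions [8, 9]. Recent work asks whether implicit steps can keep this sample complexity with fewer rounds [10], and whether the benefits of sample reuse extend beyond convexity [11].

#### 1.1.2 Lower bounds

**Restricted algorithms.** Chain constructions [12] give tight bounds on the number of gradient queries [13, 14, 15]. For smooth convex problems with a stochastic gradient oracle, the better of accelerated minibatch and single-machine SGD is optimal up to logarithmic factors [16]. The distributed nonconvex bounds in [9, 17] concern zero-respecting methods. None of these results covers a worker that can inspect its stored losses without limit, an access model studied for convex problems in [18].

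**Arbitrary protocols.** Unconditional bit lower bounds are known for mean estimation and quadratics [19, 20]. Arjevani and Shamir [21] prove round lower bounds under a structural assumption, and a one-round bound without it. They ask for assumption-free bounds with several rounds, and point out that their instances do not cover randomly partitioned data. We obtain such bounds for nonconvex problems with i.i.d. data.

### 1.2 Our approach

We build a tree with many valid paths. To choose a valid edge, a protocol must correlate its choice with some samples, and these samples carry no information below that edge. A worker thus uses up its data as it advances, and another worker can take over only after a round of communication. We then encode the tree in a smooth loss whose stationary points all reveal valid leaves.

The tracing argument adapts fingerprinting and score attacks [22–25]. Losses that react to the data used by an optimizer appear in [26], and weakly biased signs appear in [14, 15]. The round argument draws on pointer chasing [27] and on the density-restoring decompositions of [28].

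Our contributions are the following.

**c1)** With all problem constants equal to one, we show that the minimax gradient norm is, up to polylogarithmic factors,

$$\begin{aligned}&(Mn)^{-1/4}+\min\{(nR)^{-1/4},\,R^{-1/2}\}&&\text{if }\mathcal L\text{ is smooth},\\&(Mn)^{-1/3}+\min\{(nR)^{-1/3},\,(nR^2)^{-1/4}\}&&\text{if every loss is smooth}.\end{aligned}\tag{2}$$

**c2)** We deduce that linear speedup takes $\tilde\Theta(M)$ rounds once $n\ge M$ in the first case, or $n\ge M^2$ in the second. In these regimes, letting all workers upload in every round is essentially no better than letting one upload.

**c3)** We show that the lower bound also limits the number of uploads of every event-triggered rule.

## 2 A Hard Instance That Uses Up Its Samples

### 2.1 Why a single hidden chain fails with stored samples

Suppose an instance hides one path of $T$ points, and an $\epsilon$-accurate gradient at each point identifies the next. These points do not depend on the data. By a union bound, $O(\epsilon^{-2}\log T)$ stored samples estimate all their gradients at once, so one worker finishes alone. We therefore need an instance in which the path that a protocol follows must depend on its data.

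### 2.2 Development of the tree problem

**Parameters.** Throughout, $C$ denotes absolute constants. Let $d$ be the smallest power of two above $(2MnR)^A$, where $A$ is a large absolute constant fixed last. Thus $d$ is large, and each quantity of the form $C(MnR\ln d)^C$ below is smaller than $d^{1/4}$.

For $z\in\mathbb R^d$ let $V(z)=\sum_l\big(z_l^2/2+\cosh(\kappa z_l)\big)$, and define

$$\mathcal Z=\{V\le 2C_0d,\ \|z\|_1\ge20c_0d\},\qquad \mathcal Z^\circ=\{V\le C_0d,\ \|z\|_1\ge21c_0d\}.\tag{3}$$

Here $\kappa=c_0/(8C_0)$. The constants $c_0<1<C_0$ are chosen in Appendix B so that the density proportional to $e^{-V}$ has mass at most $2^{-20d}$ outside $\mathcal Z^\circ$. On $\mathcal Z$ we have $\|z\|_\infty\le\Lambda:=\kappa^{-1}\ln(4C_0d)$.

Given a noise level $B\in[\Lambda^4,Mn\Lambda^4]$, put $C_1=512/c_0^2$ and

$$T=\big\lceil C_1\min\{R(1+n/B),\,1+Mn/B\}\big\rceil,\quad h=d^{3/4},\quad H=(4T+2)h,\quad \iota=2e^{-\sqrt d/2}.\tag{4}$$

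**The tree.** The tree has depth $T$. The children of a node $v$ are $(v,a,\tau)$, with $a\in\{\pm1\}^d$ and $\tau\in[d]$. Each non-leaf node has an independent *secret* $z_v$, with density proportional to $e^{-V}1_{\mathcal Z}$. Let $y_v=\tanh(z_v/\sqrt B)$ coordinatewise, so that $\|\sqrt By_v-z_v\|_\infty\le1/\Lambda$.

**The samples.** A *table* $w$ consists of independent signs $w_{v,l}$ with means $y_{v,l}$. If the path to $v$ leaves the nodes $v_s$ through the labels $(a_s,\tau_s)$, define

$$\operatorname{dev}(v;w)=\max_s|\langle a_s,w_{v_s}\rangle-\tau_s|.\tag{5}$$

We set this to $0$ at the root, and to $\infty$ if some $\tau_s<c_0d/\sqrt B$. Define $\operatorname{dev}(v;y)$ in the same way.

A table is *alive* at $v$ if $\operatorname{dev}(v;w)\le H$. A *sample* $\xi$ is a table with $w_v$ erased wherever it is not alive. It *dies* on an edge if it is alive at the tail but not at the head. Its *score* on the edge from $v$ to $(v,a,\tau)$ is $\langle a,w_v-y_v\rangle$.

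The task is to output a *valid* leaf, meaning one with $\operatorname{dev}(v;y)\le H-h$.

By Hoeffding's inequality, a fixed score exceeds $h$ in absolute value with probability at most $\iota$. Hence, for fixed secrets and every $Y\ge0$,

$$\Pr[\operatorname{dev}(v;w)\le Y]>\iota\ \Longrightarrow\ \operatorname{dev}(v;y)\le Y+h\ \Longrightarrow\ \Pr[\operatorname{dev}(v;w)\le Y+2h]\ge1-T\iota.\tag{6}$$

### 2.3 Development of the loss function

**The rationale of the design.** The variable $\theta$ has one *storage block* per depth. Each encodes a measure on nodes and is rewarded for nodes at which samples are alive. This alone would leave many saddle points, such as an empty block. A shared *workspace* removes them by computing good children of stored nodes and pushing the next block toward them. It assembles $a$ by repeated doubling, and then finds $\tau$ by bisection. Only the workspace sees noise of size $\sqrt B$.

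Let $D=\log_2d$ and $J=2D+2\le\Lambda$. Set

$$\rho=\Lambda^4,\qquad\gamma=\Lambda^{-8},\qquad\delta=\Lambda^{-20},\qquad\epsilon_0=\Lambda^{-100}.$$

**Items and rewards.** A node $v$ of depth $t$ is an item of level $0$. Its reward is $X_0(v;\xi)=1\{\operatorname{dev}(v;w)\le4th\}$, with mean $W(v)$. A non-leaf node also has items $(v,\text{slot},\text{label})$ at levels $1,\dots,J$.

- For $j\le D+1$, the slots are the dyadic intervals $I\subset[d]$ of length $2^{j-1}$. A label is $a\in\{\pm1\}^I$. The reward is $X_j=X_0(v;\xi)\sqrt B\,|I|^{-1}\sum_{l\in I}a_lw_{v,l}$.
- For $j\ge D+2$, there is one slot. A label is $(a,K)$, with $a\in\{\pm1\}^d$ and $K\subset[d]$ a dyadic interval of length $2^{J-j}$. The reward $X_j$ is the indicator that $\operatorname{dev}((v,a,\tau);w)\le(4t+2)h$ for some $\tau\in K$.

All rewards are functions of $\xi$, and $|X_j|\le\sqrt B$. Their means $q_j$ satisfy $|q_j|\le\Lambda$, since $X_0(v;\xi)$ is independent of $w_v$. The *rank* of a level-$j$ item of $v$ is $i=t(J+1)+j$. There are at most $4^{Td}$ items.

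**Coordinates.** Let $N=d^{10T(J+1)+4}$. The variable $\theta$ consists of storage blocks $\theta_1,\dots,\theta_T$ and work blocks $\theta^1,\dots,\theta^J$, each of dimension $N^5$. Every item $k$ other than the root receives a unit vector $e_k$ in its block, with $|\langle e_k,e_{k'}\rangle|\le N^{-2}$ for $k\ne k'$. Random sign vectors show that such a family exists.

Let $\Pi$ act on each block as a smooth radial map. It is the identity up to radius $3\rho$, has range within radius $4\rho$, and has first and second derivatives bounded by $C$. For an item $k$ of rank $i$, put

$$x_k=\langle e_k,\Pi\theta\rangle,\qquad\eta_k=d^{-5i-1},\qquad u_k=(x_k-\eta_k)_+,\qquad\mu(k)=u_k^2.$$

This gives storage measures $\mu_t$ with masses $m_t$, and work measures $\mu^j$. Let $\mu_0$ be the unit mass at the root. The input of the workspace is

$$\nu=\frac{\sum_{t<T}\omega_t^2\,\mu_t/m_t}{\max\{1,\sum_{t<T}\omega_t^2\}},\qquad\omega_t=\operatorname{clip}_{[0,1]}\big(6\min\{m_t-\tfrac13,\ \tfrac23-m_{t+1}\}\big).\tag{7}$$

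Terms with $\omega_t=0$ are omitted.

**Warm starts.** At each level, a *cell* is a pair $(v,\text{slot})$. Its *target* is $\nu(v)$ divided by the number of slots. For a measure $\mu$ on level $j$, let $\operatorname{disc}_j(\nu,\mu)$ be the $\ell_1$ distance between its cell masses and the targets.

Let $\mu^\natural$ be obtained by scaling down overfull cells and filling underfull cells at a default label. Then $\|\mu^\natural-\mu\|_1=\operatorname{disc}_j(\nu,\mu)$. For $\mu$ on level $j-1$, define a measure $G_j(\nu,\mu)$ as follows.

- $G_1$ has no argument $\mu$. It spreads $\nu(v)$ uniformly over the level-1 items of $v$.
- For $2\le j\le D+1$, each cell gets its target mass. Its label concatenates independent labels drawn from the two half cells of $\mu^\natural$.
- $G_{D+2}$ appends $K=[d]$ to the labels of $\mu^\natural$.
- For $D+3\le j\le J$, each item of $\mu^\natural$ splits its mass equally between the two halves of $K$.
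- $G_{J+1}$ reads each item $(v,a,\{\tau\})$ of $\mu^\natural$ as the node $(v,a,\tau)$.

**Seeds.** Let $\mathcal G_j$ be the finite set of inputs $\zeta=(\nu,\mu)$ with $\|\nu\|_1\le1$, weights in $[0,d]\cap8^{-Td}\mathbb Z$, and at most $d^{10i+3}$ atoms of each rank $i$.

For $\zeta\in\mathcal G_j$, replace the rank-$i$ part of $G_j(\zeta)$ by an empirical measure of the same mass with $d^{10i}$ independent particles. Each particle is drawn by correlated sampling (Fact 1), with the same randomness for all $\zeta$, independently of the secrets. Call the result $\hat G_j(\zeta)$. Its entrywise square root $s_j(\zeta)$ is the *seed*. Define

$$S_j(\theta)=\max_{\zeta\in\mathcal G_j}\Big\{\sum_ks_k\operatorname{clip}_{[-s_k,s_k]}(x_k)-\frac1\gamma\big\|\zeta-(\nu,\mu^{j-1})\big\|_1\Big\},\qquad s=s_j(\zeta).\tag{8}$$

**The loss.** Let

$$\Psi=\Lambda\sum_{j\le J}\operatorname{disc}_j(\nu,\mu^j)-\delta\sum_{j\le J+1}S_j,$$

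and let $\tilde\Psi$ be its smoothing at radius $\epsilon_0$ (Fact 2). Define $\psi$ and $\Gamma$, both zero at zero, by $\psi'(m)=\min\{m,1\}$ and $\Gamma'(r)=2\delta r+\rho(r-\rho)_+$ for $r\le2\rho$, with $\Gamma'$ constant afterwards. The loss is

$$\ell(\theta;\xi)=\sum_{t=1}^T\Big[\psi(m_t)-\langle X_0,\mu_t\rangle+\Gamma(\|\theta_t\|)\Big]+\delta\sum_{j=1}^J\Big[\Gamma(\|\theta^j\|)-\langle X_j,\mu^j\rangle\Big]+\delta\tilde\Psi(\theta).\tag{9}$$

The seeds are public and can be appended to every sample.

## 3 Complexity Analysis

The first two assumptions are those of [1] for identically distributed data, with the initial gap made explicit.

**Assumption 1.** $\mathcal L$ is $L$-smooth, and $\mathcal L(0)-\inf\mathcal L\le\Delta$.

**Assumption 2.** The samples are i.i.d., every loss is differentiable, and $\|\nabla\ell(\theta;\xi)\|\le\sigma$.

Our second rate uses one more condition.

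**Assumption 3.** Every loss $\ell(\cdot;\xi)$ is $L$-smooth.

### 3.1 Key steps of the analysis

In the first three lemmas, $\hat v$ is the leaf output by an arbitrary $R$-round protocol for the tree problem, with $\ln b\le d^{1/4}$. Probabilities include the secrets. Call an edge *paid* if the scores of the samples that die on it sum to at least $c_0\sqrt B\,d/4$.

**Lemma 1.** *With probability at least $0.998$, if $\hat v$ is valid, then at least $3T/4$ edges on its path are paid.*

So progress consumes samples, even for a protocol that pools all data. The next lemma says that each round brings in the samples of essentially one worker.

**Lemma 2.** *With probability at least $0.998$, if $\hat v$ is valid, then some set of at most $R$ workers owns all the dying samples on all but $R$ edges of its path.*

The samples of $R$ workers can pay for only about $Rn/B$ edges, which gives the hardness of the tree problem.

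**Lemma 3.** *The leaf $\hat v$ is valid with probability at most $0.01$.*

The last two lemmas transfer this hardness to the loss (9).

**Lemma 4.** *There is $P=\Lambda^{O(1)}$, with $P\ge1/\epsilon_0$, such that the following holds for all secrets and seeds. The objective is $P$-smooth with $\mathcal L(0)-\inf\mathcal L\le PT$. Every loss is $P(\sqrt B+\sqrt T)$-Lipschitz and $P\sqrt B$-smooth.*

**Lemma 5.** *Fix the secrets. With probability at least $0.99$ over the seeds, every $\theta$ with $\|\nabla\mathcal L(\theta)\|\le\epsilon_0$ has $m_T\ge1/2$, and a leaf drawn from $\mu_T/m_T$ is valid with probability at least $1/5$.*

### 3.2 Main results

*Case 1* means Assumptions 1–2, and *case 2* means Assumptions 1–3. Define

$$\mathcal R_1(n)=\frac{L\Delta}{\epsilon^2}\min\Big\{1,\frac{\sigma^2}{n\epsilon^2}\Big\},\qquad\mathcal R_2(n)=\frac{L\Delta}{\epsilon^2}\min\Big\{\frac1{\sqrt n},\frac{\sigma}{n\epsilon}\Big\}.\tag{10}$$

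**Theorem 1 (lower bound).** *There is an absolute constant $C$ with the following property. Let $\sigma^2\ge L\Delta$ and $i\in\{1,2\}$, and suppose that*

$$\max\{\mathcal R_i(n)/R,\ \mathcal R_i(Mn)\}\ge C\ln^C(3MnR).$$

*Then there is a dimension $p\ge(2MnR)^{10}$ in which every $R$-round protocol with $b\le p^{\ln p}$ satisfies $\Pr[\|\nabla\mathcal L(\hat\theta)\|>\epsilon]\ge0.9$ on some instance of case $i$.*

The matching protocols are schedules of SGD and of the estimators in [6, 7], in the spirit of [5, 8, 9].

**Theorem 2 (upper bound).** *Let $\epsilon^2\le L\Delta\le\sigma^2$. Suppose that $Mn\ge CL\Delta\sigma^2/\epsilon^4$ in case 1, or $Mn\ge C(\sigma^2/\epsilon^2+L\Delta\sigma/\epsilon^3)$ in case 2. Then, in every dimension, a protocol with $O(1+\mathcal R_i(n))$ rounds achieves $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\epsilon^2$. Each worker uploads at most once, using $O(p\log(2p\sigma/\epsilon))$ bits. If $n\ge C\sigma^2/\epsilon^2$, then $\lceil C\mathcal R_i(n)\rceil$ rounds with one upload each suffice.*

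Setting $L=\sigma=\Delta=1$ and solving for $\epsilon$ gives (2). The number of rounds needed for the centralized accuracy is therefore $\tilde\Theta(\min\{M,\sqrt{Mn}\})$ in case 1, and $\tilde\Theta(\min\{M,M^{2/3}n^{1/6}\})$ in case 2.

Theorem 1 also bounds uploads. Consider an event-triggered scheme with $K$ time slots and at most $U$ uploads. In each round, let every worker report when and what it would next upload if all stayed silent, and keep the earliest reports. This simulates the scheme in $U$ rounds, with $O(\log 2K)$ extra bits per message. So Theorem 1 holds with $U$ in place of $R$, provided the longer messages obey its limit.

## 4 Conclusions

We have characterized the trade-off among workers, samples and rounds for smooth nonconvex learning. With large local datasets, $R$ rounds can exploit only about $R$ workers in the worst case, whatever the update and upload rules are. Polynomial gains from adaptive communication over these baselines must rely on further structure.

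Three limitations remain. The polylogarithmic factors are large, and we assume $\sigma^2\ge L\Delta$. The hard dimension is $\exp(\tilde O(T))$, so it is open whether polynomial dimension suffices.

---

# Supplementary Materials

We first collect basic facts and the missing derivations, and then prove the lemmas and theorems in order.

## A Supporting Facts

**Fact 1 (correlated sampling [29]).** Take i.i.d. uniform pairs $(k,U)$ from a finite set times $[0,1]$. Given a distribution $\pi$, output the first $k$ with $U\le\pi(k)$. The output has law $\pi$, and the outputs for $\pi$ and $\pi'$ differ with probability at most $\|\pi-\pi'\|_1$.

**Fact 2 (Lasry–Lions smoothing [30]).** Let $f$ be bounded and $G$-Lipschitz, and let $t=\epsilon_0/(7G)$. Define

$$\tilde f(\theta)=\sup_a\inf_{a'}\Big[f(\theta+a+a')+\frac{\|a'\|^2}{4t}-\frac{\|a\|^2}{2t}\Big].$$

Then $\tilde f$ is $G$-Lipschitz, $1/t$-smooth, and lies between $\inf f$ and $\sup f$. Moreover, $\nabla\tilde f(\theta)$ is a convex combination of Clarke subgradients of $f$ at points within $\epsilon_0$ of $\theta$.

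To see the last claim, note that one may restrict to $\|a\|\le2tG$ and $\|a'\|\le4tG$. If all those subgradients $g$ satisfy $\langle g,e\rangle\le c$, then $f(\cdot+se)\le f+cs$ on the ball of radius $6tG$ for small $s>0$. Hence $\tilde f(\theta+se)\le\tilde f(\theta)+cs$, and the claim follows by separation.

**Fact 3 (Clarke calculus [31, §2.3]).** A subgradient of a sum is a sum of subgradients. A subgradient of a finite maximum is a convex combination of subgradients of active terms. A subgradient of a composition lies in the convex hull of the products given by the chain rule.

## B Missing Derivations in Section 2

### B.1 The prior

For $\kappa\le1$, the one-dimensional normalizer of $e^{-V}$ is bounded below by an absolute constant. Under the unconditioned density, $\mathbb Ee^{V/2}\le C^d$, so $\Pr[V>C_0d]\le(Ce^{-C_0/2})^d$. The $\ell_1$ ball of radius $21c_0d$ has volume at most $(42ec_0)^d$, and hence probability at most $(Cc_0)^d$. Taking $C_0$ large and $c_0$ small makes the total at most $2^{-20d}$. Conditioning on $\mathcal Z$ only decreases the mass outside $\mathcal Z^\circ$.

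### B.2 The coordinates

Write $Ec=\sum_kc_ke_k$. If $c$ and $c'$ have at most $N$ nonzero entries, then

$$|\langle Ec,Ec'\rangle-\langle c,c'\rangle|\le\|c\|\|c'\|/N.\tag{11}$$

Suppose that $n_0=d^{10i+3}$ items of rank $i$ had $u_k>0$. Testing their block against the sum of their vectors would give $n_0\eta_k\le4\rho\sqrt{2n_0}$. This means $d\le32\rho^2$, which is false. So our measures satisfy the sparsity condition of $\mathcal G_j$.

By (11), in each block $\|u\|\le C\rho$, the map $\theta\mapsto u$ is $C$-Lipschitz, and $\theta\mapsto\mu$ is $C\rho$-Lipschitz into $\ell_1$. Rounding an actual input $(\nu,\mu^{j-1})$ down thus gives a point of $\mathcal G_j$, at $\ell_1$ distance at most $2^{1-Td}$.

Let $Z$ be the denominator in (7). Since $\|\omega\|_2\le Z$, differentiating along a path gives

$$\|\dot\nu\|_1\le\frac CZ\sum_t\omega_t\big(\|\dot\mu_t\|_1+\|\dot\mu_{t+1}\|_1\big)\le C\Big(\sum_t\|\dot\mu_t\|_1^2\Big)^{1/2}.\tag{12}$$

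So $\nu$ is $C$-Lipschitz in the storage measures for the $\ell_1$ norm, and $C\rho$-Lipschitz in $\theta$. Neither constant depends on $T$.

### B.3 The warm starts

Each $G_j$ is $C$-Lipschitz in $\ell_1$. Indeed, consider a cell with measure $\pi$, mass $m$ and target $r$. The repair is $\min\{1,r/m\}\pi$ plus an atom of mass $(r-m)_+$. A merge maps two measures $\pi,\pi'$ of mass $r$ to $2\pi\otimes\pi'/r$. Both maps have derivatives bounded by $C$ in $\ell_1$, and the other operations are linear.

Define weights $f_j\in\{0,1,2\}$ on the items as follows.

- At level 1, put weight 2 on the sign of $y_{v,l}$ and 0 on the other sign.
- At a bisection level, put weight 2 on the half with larger $q_j$ and 0 on the other half.
- Otherwise put $f_j=1$.

Ties are broken arbitrarily. For $j\le J$, the measure $f_jG_j$ meets all its targets. Let $q_{J+1}=1\{W\ge0.9\}$. If $\nu$ is a probability measure, then

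$$\langle q_j,f_jG_j(\nu,\mu)\rangle\ge\begin{cases}19c_0\langle W,\nu\rangle,&j=1,\\ \big(\langle q_{j-1},\mu^\natural\rangle-2c_0\big)/(2\Lambda),&j=D+2,\\ \langle q_{j-1},\mu^\natural\rangle-\iota,&\text{otherwise}.\end{cases}\tag{13}$$

We verify each case for a node $v$ of depth $t$.

*First level.* We have $\sqrt B\|y_v\|_1/d\ge20c_0-1/\Lambda\ge19c_0$.

*Merges.* The reward of a concatenation is the average of the two rewards.

*Level $D+2$.* If $q_{D+1}(v,a)\ge2c_0$, then $W(v)>\iota$ and $\langle a,y_v\rangle\ge2c_0d/\sqrt B$. Apply (6), first to $v$ and then to its child with $\tau=\lceil\langle a,y_v\rangle\rceil$. This gives $q_{D+2}(v,a,[d])\ge1/2$. Hence $q_{D+1}\le2c_0+2\Lambda q_{D+2}$ always.

*Bisection.* If the left half has no $\tau\ge c_0d/\sqrt B$, the right half has the same reward as $K$. Otherwise take the half on the same side of the midpoint as $\langle a,y_v\rangle$. Its reward equals that of $K$ whenever $|\langle a,w_v-y_v\rangle|\le h$.

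*Level $J+1$.* By (6), $q_J>\iota$ implies that the corresponding child has $W\ge0.9$.

### B.4 The seeds

Fix the secrets. With probability at least $0.99$, for all $j$ and all $\zeta,\zeta'\in\mathcal G_j$,

$$\|s_j(\zeta)-s_j(\zeta')\|^2\le\|\hat G_j(\zeta)-\hat G_j(\zeta')\|_1\le C\|\zeta-\zeta'\|_1+\gamma,\tag{14}$$

$$\big|\langle q_j,f_j\hat G_j(\zeta)-f_jG_j(\zeta)\rangle\big|\le\gamma,\qquad\operatorname{disc}_j\big(\nu,f_j\hat G_j(\zeta)\big)\le\gamma\quad(j\le J\text{ in the latter}).\tag{15}$$

To prove this, fix a rank $i$. That part of $G_j(\zeta)$ depends on at most $2d^{10i-7}$ atoms of $\zeta$, so it takes at most $\exp(d^{10i-5})$ values. Normalize these to distributions $\pi$. For $j\le J$, each occupies at most $d^{10i-6}$ cells.

Apply Hoeffding's inequality to three kinds of averages over the $d^{10i}$ particles: the disagreement indicator for each pair $\pi,\pi'$; the function $q_jf_j$; and $f_j$ times each sign pattern on the occupied cells. Each deviates from its mean by more than $\gamma/2$ with probability at most $2\exp(-\gamma^2d^{10i}/(C\Lambda^2))$. A union bound over all choices and ranks costs less than $0.01$.

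Weighting the ranks by their masses gives (15). Fact 1 gives $\|\hat\pi-\hat\pi'\|_1\le2\|\pi-\pi'\|_1+\gamma$. For masses $m,m'$ we get $\|m\hat\pi-m'\hat\pi'\|_1\le5\|m\pi-m'\pi'\|_1+m\gamma$. Summing over ranks proves (14).

## C Proof of Lemma 1

There are at most $4^{Td}$ leaves. So the probability that some path has $T/4$ secrets outside $\mathcal Z^\circ$ is at most $4^{Td}2^T2^{-5Td}\le2^{-2Td}$.

Now condition on all samples and coins, which fixes $\hat v$. Whether $w_v$ is erased is determined by retained entries at the ancestors of $v$. The posterior density of $z_v$ is therefore proportional to $e^{-U}1_{\mathcal Z}$, where

$$U(z)=V(z)-\sum_{w\in\mathcal A}\Big(\frac{\langle w_v,z\rangle}{\sqrt B}-\sum_l\ln\cosh\frac{z_l}{\sqrt B}\Big)$$

and $\mathcal A$ is the collection of samples alive at $v$. For an edge $(v,a,\tau)$ of the output path,

$$\langle\nabla U(z_v),a\rangle=\langle\nabla V(z_v),a\rangle-\frac1{\sqrt B}\sum_{w\in\mathcal A}\langle a,w_v-y_v\rangle.$$

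Suppose that $z\in\mathcal Z^\circ$ and $\langle\nabla U(z),a\rangle\ge c_0d/4$. Since $|\langle\nabla V,a\rangle|\le V$, the segment from $z$ to $z-a/\sqrt d$ stays in $\mathcal Z$. On it, $a^\top\nabla^2U\,a\le(4C_0+Mn)d$. Therefore

$$U(z-a/\sqrt d)\le U(z)-c_0\sqrt d/4+2C_0+Mn\le U(z)-c_0\sqrt d/8.$$

Translation preserves volume, so such $z$ have posterior probability at most $e^{-c_0\sqrt d/8}$. Exclude this event for all $T$ edges.

Let $\hat v$ be valid, and take an edge with $z_v\in\mathcal Z^\circ$. Then

$$\langle\nabla V(z_v),a\rangle\ge\langle z_v,a\rangle-\kappa C_0d\ge c_0d-\sqrt BH-d/\Lambda-c_0d/8\ge3c_0d/4.$$

The scores in $\mathcal A$ thus sum to at least $c_0\sqrt B\,d/2$. A sample that stays alive has score at most $2H$, and $2MnH\le c_0d/4$. Hence the edge is paid. ∎

## D Proof of Lemma 2

Fix the secrets and all coins, and give each worker its complete tables. The workers' inputs are now independent.

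Worker $m$ *marks* an edge if one of its tables has a score of absolute value above $h$ there. A fixed edge is marked by $m$ with probability at most $n\iota$. Marks at distinct tails, or by distinct workers, are independent. On the path to a valid leaf, a sample can die only on an edge marked by its owner.

**An augmented protocol.** Let $\beta=e^2n\iota$. After its upload in each round, worker $m$ repeats the following step as long as possible.

It takes the first edge whose tail it has not *disclosed*, and which it marks with conditional probability at least $\beta$. The conditioning is on all earlier rounds and on its own announcements in this round. It announces whether it marks this edge. If it does, the tail counts as disclosed by $m$.

The process ends because no edge is asked about twice. Each transcript event is a product set, so the inputs remain independent given the transcript.

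Let $Y$ be the number of positive answers. A question with success probability $\pi\ge\beta$ has entropy at most $\pi\ln(e/\beta)$. The original uploads have entropy at most $2MRb$. On the other hand, a transcript with $Y$ positive answers has probability at most $(n\iota)^Y$. These two bounds on the entropy of the transcript give

$$\mathbb EY\ln\frac1{n\iota}\le2MRb+\mathbb EY\Big(\ln\frac1{n\iota}-1\Big),\qquad\text{so}\qquad\mathbb EY\le2MRb.$$

**Two unlikely events.** Let $\mathcal D_r$ be the set of nodes disclosed by anyone through round $r$. Consider these events.

1. Worker $m$ discloses a node in round $r$, and another worker marks an edge on the path to that node whose tail is outside $\mathcal D_{r-1}$.
2. Some worker marks an edge on the path to $\hat v$ whose tail is outside $\mathcal D_R$.

Given the first $r-1$ rounds, the disclosures of $m$ in round $r$ are independent of the other inputs. Each mark in the first event has conditional probability below $\beta$. The same bound holds in the second event, given the whole transcript. The total probability is at most $(\mathbb EY+1)MT\beta\le0.002$, since $\ln b\le d^{1/4}$.

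**Choosing the workers.** Suppose neither event occurs. For each round $r$, let $v^r$ be the deepest node of the output path disclosed in that round, if there is one. Select a worker that disclosed it in that round.

Take an edge of the path that is marked by an unselected worker. Its tail $v$ lies in $\mathcal D_R$, so let $r$ be the round of its first disclosure. If $v^r$ were deeper than $v$, the first event would occur. Thus $v=v^r$, and there are at most $R$ such edges. ∎

## E Proof of Lemma 3

Fix a leaf, and assign at most $TB/C_1$ samples to edges of its path, one edge per sample. Given the secrets, their total score is a sum of at most $TBd/C_1$ independent centered terms, each of range 2. By Hoeffding's inequality, it reaches $c_0T\sqrt B\,d/8$ with probability at most

$$\exp(-c_0^2C_1Td/128)=e^{-4Td}.$$

There are at most $4^{Td}(T+1)^{Mn}\le8^{Td}$ choices of leaf and assignment. So, with probability at least $0.998$, no choice reaches this total.

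Suppose this holds together with the events of Lemmas 1 and 2, and that $\hat v$ is valid. If $T\ge C_1(1+Mn/B)$, assign the dying samples on paid edges to those edges. There are at most $Mn\le TB/C_1$ of them and at least $T/2$ paid edges, a contradiction.

Otherwise $T\ge C_1R(1+n/B)$. At least $3T/4-R\ge T/2$ edges are then paid entirely by the selected workers. They own at most $Rn\le TB/C_1$ samples, again a contradiction. ∎

## F Proof of Lemma 4

In a block, the function $\sum_kX(k)(\langle e_k,\cdot\rangle-\eta_k)_+^2$ is continuously differentiable and piecewise quadratic. By (11), on the ball of radius $4\rho$ its Hessian has norm at most $4\|X\|_\infty$. Its gradient has norm at most $C\rho\|X\|_\infty$, and its value is at most $C\rho^2\|X\|_\infty$ in magnitude.

After composition with $\Pi$, every storage term of (9) is therefore $\Lambda^{O(1)}$-Lipschitz and $\Lambda^{O(1)}$-smooth. For a work term, these constants gain a factor $\sqrt B$ in $\ell$. They do not in $\mathcal L$, because $|q_j|\le\Lambda$. Since the terms act on distinct blocks, their smoothness constants combine by a maximum and their Lipschitz constants add in squares.

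By Appendix B.2, $\Psi$ is $C\Lambda^6$-Lipschitz. It is bounded by $\Lambda^{O(1)}$, because $|S_j|\le2$. Fact 2 makes $\tilde\Psi$ $\Lambda^{O(1)}$-smooth. Finally, each of the $T+J+1$ terms of $\mathcal L$ is at most $\Lambda^{O(1)}$ at the origin and at least $-\Lambda^{O(1)}$ everywhere. ∎

## G Proof of Lemma 5

Assume (14)–(15), and let $\|\nabla\mathcal L(\theta)\|\le\epsilon_0$.

**Step 1: the form of the gradient.** No block has norm above $2\rho$. At such a block $\Gamma'\ge\Lambda^8$, while the other terms contribute at most $C\Lambda^6$, after division by $\delta$ for a work block. So $\Pi$ is the identity within distance $\epsilon_0$ of $\theta$.

Fix $j\le J+1$. Seed $j$ acts on work block $j$ if $j\le J$, and on all storage blocks if $j=J+1$. Set $\delta_j=\delta$ in the first case and $\delta_j=\delta^2$ in the second. Let $\zeta_j$ be the actual input $(\nu,\mu^{j-1})$ rounded down, and let $s=s_j(\zeta_j)$.

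Consider a point $\theta'$ within $\epsilon_0$ of $\theta$, with coordinates $x'_k$ and $u'_k$. The sum in (8) lies in $[-1,1]$, so each maximizer at $\theta'$ is within $3\gamma$ of $\zeta_j$. By (14), its seed $s'$ satisfies $\|s'-s\|\le C\sqrt\gamma$.

A subgradient of that sum is $E\alpha$, with $0\le\alpha_k\le s'_k$, and $\alpha_k=s'_k$ when $|x'_k|<s'_k$. In particular $\alpha_k\ge s'_k-|x'_k|$. Hence, for every set $\mathcal K$ of items,

$$\sum_{k\in\mathcal K}s_k\alpha_k\ge\sum_{k\in\mathcal K}s_k(s_k-|x_k|)-C\sqrt\gamma.\tag{16}$$

Convex combinations of such $\alpha$ still satisfy (16). They also satisfy (11), with $\|\alpha\|$ replaced by 1.

All other dependence of $\Psi$ on $\theta$ is through the measures. A subgradient $Q'$ with respect to them contributes $E(2Q'u')$, where products are entrywise. Replacing $u'$ by $u$ changes this by at most $C\|Q'\|_\infty\epsilon_0$.

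Now apply Facts 2 and 3, and divide by $\delta$ for a work block. On the blocks where seed $j$ acts, we obtain

$$\big\|E(2Qu-\delta_j\alpha)+2\lambda\theta\big\|\le C\Lambda^{-80},\tag{17}$$

with $\alpha$ satisfying (16). The multiplier $\lambda\in[\delta,\rho]$ comes from $\Gamma$. It is constant on each block, and equals $\delta$ on blocks of norm at most $\rho$.

The vector $Q$ has entries bounded by $C\Lambda$, and has the following form.

- On storage block $t$, (12) gives $Q_v=\min\{m_t,1\}-W(v)+O(\delta\Lambda^2)$.
- On work block $j$, it is $-q_j$, plus $\Lambda$ times an average of subgradients of $\operatorname{disc}_j$, plus entries of size at most $\delta/\gamma$ from $S_{j+1}$. The subgradients are taken within $C\rho\epsilon_0$ of $(\nu,\mu^j)$.

Define the convex function $\mathcal E_j(\mu)=\Lambda\operatorname{disc}_j(\nu,\mu)-\langle q_j,\mu\rangle$. Since $\|\mu^j\|_1\le C\rho^2$ and $\delta\rho^2/\gamma=\Lambda^{-4}$, every measure $\mu^*$ of mass at most 2 satisfies

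$$\mathcal E_j(\mu^*)\ge\mathcal E_j(\mu^j)+\langle Q,\mu^*-\mu^j\rangle-C\Lambda^{-4}.\tag{18}$$

**Step 2: three consequences of (17).** In a single block with measure $\mu$, take the inner product with $Eu$. Using (11) and $u_kx_k\ge u_k^2$, we get

$$\langle Q+\lambda,\mu\rangle\le C\delta\rho.\tag{19}$$

Next, if $\lambda>\delta$, the block has norm above $\rho$, and (17) gives $2\lambda\rho\le C\Lambda\|u\|+1$. Thus

$$\|\mu\|_1\le2\quad\Longrightarrow\quad\lambda\le C\Lambda^{-3}.\tag{20}$$

Finally, let $\mathcal K=\{k:Q_k+\lambda\le-\delta\}$. Checking the ranges $x_k<0$, $0\le x_k\le\eta_k$ and $x_k>\eta_k$ shows that, on $\mathcal K$,

$$2Q_ku_k+2\lambda x_k+\delta_j|x_k|\le(2\lambda+\delta)\eta_k.$$

The seed occupies at most $T$ ranks and has at most $d^{10i}$ entries of rank $i$. Hence $\sum_ks_k\eta_k\le\sqrt T/d$. Take the inner product of the vector in (17) with $E(s1_{\mathcal K})$, apply (11) and (16), and divide by $\delta_j\ge\Lambda^{-40}$. This gives

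$$\sum_{k\in\mathcal K}s_k^2\le C\sqrt\gamma=C\Lambda^{-4}.\tag{21}$$

**Step 3: stored nodes are good.** By (19) and the form of $Q$,

$$m_t\ge1/3\quad\Longrightarrow\quad\langle W,\mu_t\rangle/m_t\ge1/4.\tag{22}$$

This also holds for $t=0$. If $m_T\ge1/2$, then $\mu_T/m_T$ gives mass at least $1/4-\iota\ge1/5$ to leaves with $W>\iota$. These are valid by (6).

It remains to rule out $m_T<1/2$. In that case some $t$ has $m_t\ge1/2>m_{t+1}$, because $m_0=1$. Then $\omega_t=1$, so $\nu$ is a probability measure. By (22), $\langle W,\nu\rangle\ge1/4$.

**Step 4: the workspace finds good children.** For $j\le J$, take $\mu^*=f_j\hat G_j(\zeta_j)\le2s^2$. By (21), $\langle Q+\lambda,\mu^*\rangle\ge-C\Lambda^{-3}$. With (19), this yields

$$\langle Q,\mu^*-\mu^j\rangle\ge\lambda\big(\|\mu^j\|_1-\|\mu^*\|_1\big)-C\Lambda^{-3}\ge-C\Lambda^{-3}.$$

The last step is immediate if $\|\mu^j\|_1\ge2$, and follows from (20) otherwise. Using $|q_j|\le\Lambda$, then (18) and (15), we obtain

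$$\langle q_j,(\mu^j)^\natural\rangle\ge-\mathcal E_j(\mu^j)\ge\langle q_j,f_jG_j(\nu,\mu^{j-1})\rangle-C\Lambda^{-3}.$$

Iterate this with (13), recalling that $J\le\Lambda$. The left side is at least $4c_0$ at level $D+1$, and at least $c_0/\Lambda-C\Lambda^{-2}$ at level $J$. Applying (13) and (15) once more shows that $\hat G_{J+1}(\zeta_{J+1})$ gives mass at least $c_0/(2\Lambda)$ to nodes with $W\ge0.9$.

**Step 5: the contradiction.** Each such node lies in a block $t+1$ with $\omega_t>0$, so $m_{t+1}<2/3$. By (20),

$$Q_v+\lambda\le\tfrac23-0.9+C\Lambda^{-3}\le-\delta.$$

By (21) for $j=J+1$, these nodes carry mass at most $C\Lambda^{-4}<c_0/(2\Lambda)$. This contradicts Step 4. ∎

## H Proof of Theorem 1

**The unscaled instance.** The dimension is $p=(T+J)N^5$, so $\ln p=O(T\Lambda^2)$. Hence $b\le p^{\ln p}$ implies $\ln b\le d^{1/4}$.

Given a protocol for (9), use public coins to draw the seeds, run the protocol, and draw a leaf from the measure $\mu_T/m_T$ at its output. If $m_T=0$, output any leaf. This is an $R$-round protocol for the tree problem. By Lemmas 3 and 5,

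$$\Pr[\|\nabla\mathcal L(\hat\theta)\|\le\epsilon_0]\le0.01+5\cdot0.01<0.1.$$

By averaging, the same bound holds for some fixed secrets and seeds.

**Scaling.** Let $(n',R')$ be whichever of $(n,R)$ and $(Mn,1)$ maximizes $\mathcal R_i(n')/R'$. Since $\Lambda=O(\ln(3MnR))$, the hypothesis makes this ratio exceed any fixed power of $\Lambda$, if its constant is large enough. Choose

$$B=\min\{n'\Lambda^4,\ \sigma^2/(4P^4\epsilon^2)\}.$$

Then $B\ge\Lambda^4$, because $\sigma^2/\epsilon^2\ge\mathcal R_i(n')$. Also $T\le C\Lambda^4R'n'/B$.

Let $\chi=1$ in case 1 and $\chi=\sqrt B$ in case 2. Use the loss

$$\frac{P^3\chi\epsilon^2}{L}\ \ell\Big(\frac{L\theta}{P^2\chi\epsilon};\xi\Big).$$

This multiplies gradients by $P\epsilon$ and smoothness constants by $L/(P\chi)$. By Lemma 4, the required smoothness holds, and a gradient norm above $\epsilon_0$ becomes one above $\epsilon$. The initial gap is at most

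$$\frac{P^4\chi\epsilon^2T}{L}\le\Lambda^{O(1)}\frac{\Delta R'}{\mathcal R_i(n')}\le\frac\Delta4.$$

The Lipschitz constant of each loss is at most $P^2\epsilon(\sqrt B+\sqrt T)\le\sigma/2+\sqrt{L\Delta}/2\le\sigma$. ∎

## I Proof of Theorem 2

Run $\theta^{k+1}=\theta^k-g^k/(2L)$ from the origin for $K=\lceil16L\Delta/\epsilon^2\rceil$ iterations. Output a uniformly random iterate, whose index is drawn in advance. With $e^k=g^k-\nabla\mathcal L(\theta^k)$, smoothness gives

$$\sum_{k<K}\|\nabla\mathcal L(\theta^k)\|^2\le4L\Delta+\sum_{k<K}\Big(\|e^k\|^2-\frac12\|g^k\|^2\Big).\tag{23}$$

We show that the last sum has expectation at most $K\epsilon^2/4$. This gives $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\epsilon^2/2$ before rounding.

**Case 1.** Let $g^k$ average $n_0=\lceil4\sigma^2/\epsilon^2\rceil$ fresh gradients, so $\mathbb E\|e^k\|^2\le\epsilon^2/4$. If $n\ge n_0$, in each round a new worker runs $\lfloor n/n_0\rfloor$ iterations and uploads the iterate. Otherwise each round performs one iteration with $\lceil n_0/n\rceil$ new workers. Both schedules use $\lceil 2Kn_0/n\rceil$ workers or fewer, and have the stated number of rounds.

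**Case 2.** Let $q$ be the smallest power of two that is at least $2\sigma/\epsilon$. Let $s$ be the largest power of two that is at most $\min\{q,\sqrt n\}$. Divide the iterations into epochs of length $q$, and each epoch into legs of length $s$.

- At the start of an epoch, $g^k$ averages $q^2$ fresh gradients.
- At the start of any other leg, $g^k$ is $g^{k-s}$ plus the average of $sq$ fresh differences $\nabla\ell(\theta^k;\xi)-\nabla\ell(\theta^{k-s};\xi)$.
- Inside a leg, $g^k$ is $g^{k-1}$ plus the average of $s$ fresh differences between $\theta^k$ and $\theta^{k-1}$.

The errors of these averages are orthogonal martingale increments. Assumption 3 and the Cauchy–Schwarz inequality give

$$\mathbb E\|e^k\|^2\le\frac{\epsilon^2}4+\frac1{4q}\sum_{l\in\text{epoch}(k)}\mathbb E\|g^l\|^2+\frac1{4s}\sum_{l\in\text{leg}(k)}\mathbb E\|g^l\|^2.$$

Summing over $k$ proves the required bound.

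An epoch uses at most $3q^2$ samples. If $n\ge3q^2$, one new worker per round runs $\lfloor n/(3q^2)\rfloor$ epochs. This takes at most $\lceil6Kq/n\rceil$ rounds.

Otherwise $s^2\le n\le4s^2$, and each leg takes two rounds. A group of new workers forms the first estimate, and then one new worker runs the leg. This takes $O(1+K/\sqrt n)$ rounds and $O((q^2+Kq)/n)$ workers, as claimed.

**Finite messages.** Round every sampled gradient to a common grid, with Euclidean error at most $\epsilon^4/(C\sigma^3)$. Each $g^k$ combines $O(\sigma/\epsilon)$ averages of gradients. So rounding adds at most $\epsilon^2/2$ to each bound on $\mathbb E\|e^k\|^2$. Every upload is then a rational combination of grid vectors with known denominators, and needs $O(\log(2p\sigma/\epsilon))$ bits per coordinate. ∎
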